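# The Exact Limits of Asymptotic Optimality for Deterministic Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattimore and Hutter proved that under computable discounting no deterministic agent is strongly asymptotically optimal in all computable environments, and that weak asymptotic optimality is attainable only for some discount functions. We determine how close to optimal such an agent can get. For geometric discounting with factor $\gamma$, the smallest limiting value gap it can guarantee is exactly $1/(2-\gamma)$. For every computable discount function, the smallest average gap over computable stochastic environments is exactly the upper density of the times at which the effective horizon is at least proportional to the agent's age. Over deterministic environments the same density gives the answer up to a factor of two, which is sharp. We also confirm their conjecture that some incomputable discount function admits a strongly asymptotically optimal agent.

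## 1 Introduction

An agent in an unknown environment should eventually do about as well as one that knows the environment. Its *gap* at time $t$ is the difference between the best value available from its current history and the value it obtains. Values are normalised, so the gap lies in $[0,1]$. There are two standard requirements.

1. Strong asymptotic optimality: in every environment of a given class, the gap tends to zero.
2. Weak asymptotic optimality: in every environment of the class, the running average of the gap tends to zero.

Orseau showed that the Bayesian agent AIXI can fail to be asymptotically optimal [Ors10]. Lattimore and Hutter then considered arbitrary deterministic policies in deterministic computable environments [LH11, Theorems 8 and 11]. They proved that the strong requirement cannot be met for any computable discount function. The weak one can be met for geometric discounting, but not for $\gamma_t=1/(t(t+1))$.

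Lattimore's thesis extended the positive result to stochastic environments, using the agent BayesExp. It also identified a sublinear effective horizon as the necessary and sufficient condition for weak optimality ([Lat13, Theorems 5.5 and 5.6], as summarised in [LH15, Section 5]).

These results say when the gap can be driven to zero. They leave open how small it can be made otherwise. For the strong requirement, the lower bound still quoted in [KL26] is the constant $1/4$ from [LH11]. For the weak requirement with $\gamma_t=1/(t(t+1))$, the proof in [LH11] gives $1/64$. We know of no earlier matching bounds.

We prove the following, where $\Gamma_t=\sum_{k\ge t}\gamma_k$ is computable in the first three items.

1. If $\Gamma_{t+1}/\Gamma_t\to q$, the best guarantee on the limiting gap is exactly $1/(2-q)$. This holds for both deterministic and stochastic computable environments.
2. For every discount function, the best guarantee on the average gap in computable stochastic environments is exactly a density $\delta$, given in Definition 4. For $\gamma_t=1/(t(t+1))$, and for every power law, $\delta=1$.
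3. In deterministic computable environments that guarantee lies in $[\delta/2,\delta]$, and both ends occur.
4. Some incomputable discount function admits a strongly asymptotically optimal deterministic policy for all deterministic computable environments. This was conjectured in [LH11, Section 3].

The density $\delta$ vanishes precisely when the horizon is sublinear, so Lattimore's criterion is the zero case of item 2. The upper bounds hold for every countable class and need no computability assumption.

As in [LH11], policies are deterministic. The problem changes if values are averaged over the agent's own future coin flips. Thompson sampling is then asymptotically optimal in mean [LLOH16], and the agent Inq is strongly asymptotically optimal when the horizon is bounded [CCH19]. For geometric discounting, item 1 therefore gives the exact cost of determinism.

## 2 Notation and Definitions

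**Environments and policies.** The action set $\mathcal Y$ is finite and contains two distinct actions, *up* and *down*. The observation set $\mathcal O$ is finite and nonempty. The reward set $\mathcal R\subseteq[0,1]$ is countable and contains the rationals in $[0,1]$. A percept is a pair $x=(o,r)\in\mathcal O\times\mathcal R$. The history before time $t$ is $h_{<t}=y_1x_1\cdots y_{t-1}x_{t-1}$.

**Definition 1 (Environment and Policy).** An *environment* $\mu$ assigns a distribution $\mu(\cdot\mid hy)$ on percepts to each history $h$ and action $y$. It is *deterministic* if these distributions are point masses. A *policy* $\pi$ maps histories to actions. The resulting measure on infinite histories is $\mu^\pi$, with expectation $\mathbf E^\pi_\mu$.

We write $\mathcal M_{\rm sto}$ for the class of computable environments and $\mathcal M_{\rm det}$ for its deterministic members. Our counterexamples use only rational rewards and rational probabilities, so the precise convention for computability does not matter.

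**Discounting and optimality.** A *discount function* is a sequence $\gamma_t\ge0$ with $0<\Gamma_t<\infty$ for all $t$. We call it *computable* if $t\mapsto\Gamma_t$ is computable. (The counterexample in [LH11] also needs access to the tail sums, through the horizon.) Put

$$q_t:=\frac{\Gamma_{t+1}}{\Gamma_t},\qquad \underline q:=\liminf_t q_t,\qquad \overline q:=\limsup_t q_t .$$

The effective horizon is $H_t(p):=\min\{k\ge0:\Gamma_{t+k+1}<(1-p)\Gamma_t\}$.

**Definition 2 (Values and Gap).** Let

$$V^\pi_\mu(h_{<t}):=\frac1{\Gamma_t}\,\mathbf E^\pi_\mu\Big[\sum_{k\ge t}\gamma_kr_k\ \Big|\ h_{<t}\Big],\qquad V^*_\mu:=\sup_\pi V^\pi_\mu ,$$

where $\pi$ and $\mu$ are run from $h_{<t}$. The *gap* of $\pi$ in $\mu$ is $g_t:=V^*_\mu(h_{<t})-V^\pi_\mu(h_{<t})$, evaluated on the history generated by $\mu^\pi$.

In a deterministic environment one can follow $\pi$ until time $s$ and act optimally afterwards. Hence in that case

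$$\Gamma_tg_t\ge\Gamma_sg_s\qquad\text{for }t\le s. \tag{1}$$

**Definition 3 (Minimax Gaps).** A policy is *strongly $\alpha$-optimal* in a class $\mathcal M$ if $\limsup_t g_t\le\alpha$ almost surely in every $\mu\in\mathcal M$. It is *weakly $\alpha$-optimal* if $\limsup_n\frac1n\sum_{t\le n}g_t\le\alpha$ almost surely in every $\mu\in\mathcal M$. Let $S(\mathcal M)$ and $W(\mathcal M)$ be the respective infima of the $\alpha$ for which such a policy exists.

Taking $\alpha=0$ gives strong and weak asymptotic optimality.

**Definition 4 (Far-Sighted Density).** For $c>0$ let $f_c(t):=\Gamma_{t+\lceil ct\rceil}/\Gamma_t$, and define

$$\delta:=\sup_{c>0}\ \limsup_{n\to\infty}\frac1n\sum_{t=1}^nf_c(t).$$

Note that $f_c(t)$ is nonincreasing in $c$. The next lemma explains the name. Here $\overline d$ denotes upper density.

**Lemma 5.** *For every $p\in(0,1)$ we have $\delta=\sup_{c>0}\overline d\{t:H_t(p)\ge ct\}$. Moreover $\delta=0$ if and only if $H_t(p)=o(t)$.*

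The proof is in Appendix A. Geometric discounting has $\delta=0$. For $\gamma_t=t^{-\beta}$ with $\beta>1$ we have $f_c(t)\to(1+c)^{1-\beta}$, so $\delta=1$. Every intermediate value $a$ also occurs: let $\Gamma_t$ be constant on the intervals $[(1-a)k!,k!]$ and halve at all remaining steps.

## 3 Non-Existence of Nearly Optimal Policies

**Theorem 6.** *For every computable discount function:*

1. $S(\mathcal M_{\rm det})\ge 1/(2-\underline q)$.
2. $W(\mathcal M_{\rm det})\ge\delta/2$.
3. $W(\mathcal M_{\rm sto})\ge\delta$.

As in [LH11], we run the policy in a base environment and then build a second environment that it cannot distinguish from the first. Our base environments repeat a finite game, and the second environment rewards every move that the policy eventually abandons. The games are designed so that a large gap recurs whichever moves are abandoned.

In this section every action other than *up* counts as *down*, and the observation is constant. Let $\mu$ be computable, and suppose a computable rule labels certain histories with a *position* from a finite set. Taking action $y$ at position $z$ is the *move* $(z,y)$.

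For a set of moves $\mathcal T$ and a time $t_0$, let $\mu[\mathcal T,t_0]$ agree with $\mu$ until a move outside $\mathcal T$ is made at a time $t\ge t_0$. It pays reward $1$ at that step and at every later step. This environment is computable, and it is deterministic if $\mu$ is.

**Lemma 7 (Recurrent Moves).** *For every policy $\pi$ there are $\mathcal T$ and $t_0$ with the following properties. Let $\nu:=\mu[\mathcal T,t_0]$. Let $\Omega$ be the event that each move in $\mathcal T$ is made infinitely often and no other move is made from time $t_0$ on. Then:*

1. *$\mu^\pi$ and $\nu^\pi$ agree on subsets of $\Omega$, and $\nu^\pi(\Omega)>0$.*
2. *$V^\pi_\nu(h_{<t})-V^\pi_\mu(h_{<t})\to0$ almost surely on $\Omega$.*

*Proof.* As $(\mathcal T,t_0)$ varies, the countably many events $\Omega$ cover all infinite histories. Choose one with positive $\mu^\pi$-probability. Let $E\supseteq\Omega$ be the event that no move outside $\mathcal T$ is made from $t_0$ on. The two measures agree on every finite history containing no such move, and hence on subsets of $E$. On $E$ the two values therefore differ by at most $1-\mu^\pi(E\mid h_{<t})$. By Lévy's zero-one law this tends to zero almost surely on $E$. ∎

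If $\mu$ is deterministic, then $\pi$ generates the same history in $\mu$ and $\nu$. Call a position *open* if both of its moves lie in $\mathcal T$. After time $t_0$, a position that is not open offers reward $1$ forever in $\nu$.

We repeatedly use the fact that a solution to finitely many strict inequalities between computable reals can be found by search, provided one exists.

*Proof of Theorem 6, Part 1.* Fix a rational $\epsilon\in(0,\frac12)$ and a rational $q\ge0$ such that $q_t\ge q$ for all large $t$. Put $q':=(1-2\epsilon)q$ and $\theta:=1/(2-q')$, so that

$$1-\theta+\theta q'=\theta. \tag{2}$$

Choose $m$ with $(1-\epsilon)^m\le\epsilon$. Compute an infinite sequence of disjoint intervals $[s_1,e]$, called *episodes*, each with times $s_1<\dots<s_{m+1}\le e$ satisfying

$$q'<\frac{\Gamma_{s_{j+1}}}{\Gamma_{s_j}}<1-\epsilon\quad(1\le j\le m),\qquad \Gamma_{e+1}<\epsilon\,\Gamma_{s_m}.$$

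Such times exist. For large $s_j$, the first $s$ with $\Gamma_s/\Gamma_{s_j}<1-\epsilon$ satisfies $\Gamma_s/\Gamma_{s_j}\ge(1-\epsilon)q_{s-1}>q'$.

The base environment $\mu$ pays $1-\theta$ on $[s_1,s_{m+1})$ and $1$ on $[s_{m+1},e]$, unless the agent plays *down* at one of $s_1,\dots,s_m$. In that case it pays $0$ from that step to the end of the episode. Between episodes it pays $0$. The agent is at position $j\le m$ if the time is $s_j$ and it played *up* at $s_1,\dots,s_{j-1}$.

Given $\pi$, take $\nu$ from Lemma 7. Let $J\in\{0,\dots,m\}$ be the largest number such that positions $1,\dots,J$ are open. Consider only episodes after $t_0$.

If $J=0$, then $V^*_\nu(h_{<s_1})=1$. Also $V^\pi_\nu(h_{<s_1})\le1-\theta+\Gamma_{s_{m+1}}/\Gamma_{s_1}\le1-\theta+\epsilon$. So $g_{s_1}\ge\theta-\epsilon$ in every episode.

If $J\ge1$, then $\pi$ plays *down* at position $J$ in infinitely many episodes, and in these $V^\pi_\nu(h_{<s_J})\le\epsilon$. Playing *up* instead would earn $1-\theta$ on $[s_J,s_{J+1})$. It would also make reward $1$ available on all of $[s_{J+1},e]$, because either $J=m$ or position $J+1$ is not open. By (2),

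$$V^*_\nu(h_{<s_J})\ge1-\theta+\theta\,\frac{\Gamma_{s_{J+1}}}{\Gamma_{s_J}}-\epsilon\ge\theta-\epsilon .$$

In both cases $\limsup_t g_t\ge\theta-2\epsilon$ in $\nu$. Let $\epsilon\to0$ and $q\to\underline q$. ∎

Parts 2 and 3 need the gap to remain large for a long time, and they share a schedule of episodes. Assume $\delta>0$, since otherwise there is nothing to prove. Fix a rational $d\in(0,\delta)$ and a rational $c\in(0,1)$ with $\limsup_n\frac1n\sum_{t\le n}f_c(t)>d$. This upper limit is unchanged if $n$ is restricted to multiples of a fixed integer $N$. So for any $N$ and rational $\epsilon>0$ we can compute infinitely many disjoint episodes $[u,e]$, each satisfying

$$n:=Nu,\qquad \sum_{t\le n}f_c(t)>dn,\qquad e\ge2n,\qquad \Gamma_{e+1}<\epsilon\,\Gamma_n. \tag{3}$$

In Part 2 the agent faces $N$ successive choices between a safe reward and nothing. The next lemma sets the safe rewards so that every pattern of choices is costly. Its proof is in Appendix A.

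**Lemma 8 (Balancing).** *Let $a_1,\dots,a_N>0$ and $B_1\ge\dots\ge B_N\ge B_{N+1}=0$. Given numbers $\ell_i\in[0,B_i-B_{i+1}]$ and a set $C\subseteq\{1,\dots,N\}$, let $\Delta_i(C)$ be the largest of the numbers*

$$\sum_{j\ge i,\ j\notin C}\ell_j\qquad\text{and}\qquad B_k-\sum_{j\ge k,\ j\in C}\ell_j\quad(k\in C,\ k\ge i).$$

*The $\ell_i$ can be chosen so that $\sum_ia_i\Delta_i(C)\ge\frac12\sum_ia_iB_i$ for all $C$ simultaneously.*

*Proof of Theorem 6, Part 2.* Use (3) with $N\ge1/(c\epsilon)$. In an episode put $s_i:=iu$ for $1\le i\le N$ and $s_{N+1}:=e+1$, and let

$$B_i:=\Gamma_{s_i}-\Gamma_{e+1},\qquad a_i:=\sum_{t=(i-1)u+1}^{iu}\frac1{\Gamma_t}.$$

By Lemma 8 and continuity we can compute rationals $v_i\in[0,1]$ such that $\ell_i:=v_i(B_i-B_{i+1})$ satisfies

$$\sum_ia_i\Delta_i(C)>\frac12\sum_ia_iB_i-\epsilon n\qquad\text{for all }C. \tag{4}$$

Throughout $[s_i,s_{i+1})$ the base environment pays $v_i$ if the action at $s_i$ was *up*, and $0$ otherwise. Between episodes it pays $0$. The position at time $s_i$ is the word of actions taken at $s_1,\dots,s_{i-1}$.

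Given $\pi$, take $\mathcal T$ and $\nu$ from Lemma 7. Define a word $z_1\cdots z_N$ inductively: $z_i$ is *down* if $(z_{<i},\textit{down})\in\mathcal T$, and *up* otherwise. By induction each prefix of $z$ is played in infinitely many episodes. Consider an episode after $t_0$ in which all of $z$ is played, and let $C:=\{i:z_i=\textit{up}\}$.

From time $s_i$ the policy collects discounted reward at most $\sum_{j\ge i,\,j\in C}\ell_j+\Gamma_{e+1}$. It has the following alternatives in $\nu$.

- Always playing *up* collects at least $\sum_{j\ge i}\ell_j$.
- For $k\in C$ with $k\ge i$, following $\pi$ until $s_k$ and then playing *down* collects at least $\sum_{i\le j<k,\,j\in C}\ell_j+B_k$.

Hence $\Gamma_{s_i}g_{s_i}\ge\Delta_i(C)-\Gamma_{e+1}$. By (3) we have $\Gamma_{e+1}\sum_ia_i\le\epsilon n$, so (1) and (4) give

$$\sum_{t\le n}g_t\ge\sum_ia_i\Gamma_{s_i}g_{s_i}\ge\frac12\sum_ia_iB_i-2\epsilon n .$$

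If $(i-1)u<t\le iu$ and $t\ge\epsilon n$, then $s_i\le t+u\le t+ct$, and so $\Gamma_{s_i}/\Gamma_t\ge f_c(t)$. With (3) this gives $\sum_ia_iB_i\ge(d-2\epsilon)n$. The average gap in $\nu$ is therefore at least $d/2-3\epsilon$ for infinitely many $n$. Let $\epsilon\to0$ and $d\to\delta$. ∎

Part 3 uses randomness in two ways. A ladder that is hard to climb forces a nearly maximal gap on some rung. Rare restarts then let that situation recur until it fills almost all of the agent's life so far.

*Proof of Theorem 6, Part 3.* Let $R\ge2$ be an integer and $\epsilon:=1/R$. Choose $m$ with $(1-\epsilon)^m\le\epsilon$, and use (3) with $N\ge2R^m/(c\epsilon)$.

**The game.** In each episode the agent starts at time $u+1$ on rung $1$ of a ladder with $m$ rungs. A *stay* on rung $j$ lasts $R^ju$ steps, and only the action at its last step matters.

- After *up*, the agent *climbs* one rung with probability $1-\epsilon$ and otherwise falls. Climbing from rung $m$ wins the game.
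- After *down*, it falls.
- After a fall at a time less than $n$, it *restarts* on rung $1$ with probability $\epsilon$ and otherwise *loses*. After a fall at a time at least $n$, it loses.

The last step of a stay pays $0$, $\epsilon/2$ or $\epsilon$, announcing whether the outcome was climb, restart or lose. After a win, every remaining step up to $e$ pays $1$. All other rewards are $0$. This defines $\mu$. One attempt at the ladder takes at most $2R^mu\le n$ steps, so the game ends by time $2n\le e$.

The position at the last step of a stay is the list of earlier decisions and outcomes in the episode. This list determines the current time as a multiple of $u$. So the finite set of positions and the outcome probabilities are the same in every episode.

Given $\pi$, take $\mathcal T$, $\nu$ and $\Omega$ from Lemma 7. Call a position *recurrent* if at least one of its moves lies in $\mathcal T$. By the conditional Borel–Cantelli lemma, almost surely on $\Omega$, each move in $\mathcal T$ is followed infinitely often by each of its possible outcomes. Thus every position that can follow a move in $\mathcal T$ is recurrent. So is the initial position.

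**A costly play.** Let $z_1$ be a recurrent position on rung $1$. Let $z_2,\dots,z_m$ be the positions reached from it by successive climbs, and let $J$ be the largest number such that $z_1,\dots,z_J$ are open. Define an attempt from $z_1$ as follows.

- If $J=0$, make the move at $z_1$ that lies in $\mathcal T$, and fall.
- If $J\ge1$, climb to $z_J$, play *down*, and fall.

Call the last stay of the attempt *critical*. Starting from the initial position, chain such attempts together, choosing the outcome restart whenever it is possible. This gives one complete play of the game that uses only moves in $\mathcal T$. Almost surely on $\Omega$ it occurs in infinitely many episodes.

The play ends at a time in $[n,2n]$. In each attempt, the non-critical stays together last at most $1/(R-1)\le2\epsilon$ times as long as the critical stay. They therefore occupy at most $4\epsilon n$ steps in total. Since $u<\epsilon n$, all but $5\epsilon n$ of the times $t\le n$ satisfy $t\ge\epsilon n$ and lie in a critical stay.

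**The gap in a critical stay.** Fix such a time $t$, in an episode after $t_0$ in which the play occurs. We first show that the $\mu^\pi$-probability of winning this episode, given $h_{<t}$, is at most $2\epsilon$.

If $J=0$, a win requires $m$ consecutive climbs or a restart at the next fall, and each has probability at most $\epsilon$. If $J\ge1$, the action *down* at the end of the stay is already determined by $h_{<t}$, because both the policy and the percepts before that action are deterministic. A win then requires a restart.

Without a win all rewards in the episode are at most $\epsilon$. Also $\Gamma_{e+1}/\Gamma_t\le\epsilon$. Hence $V^\pi_\mu(h_{<t})\le4\epsilon$. By Lemma 7, $V^\pi_\nu(h_{<t})\le5\epsilon$ if the episode is late enough.

For the optimal value in $\nu$ there are three cases.

- If $J=0$, the agent can leave $\mathcal T$ at $z_1$.
- If $1\le J<m$, it can try to climb and then leave $\mathcal T$ at $z_{J+1}$.
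- If $J=m$, it can try to climb and win.

In each case, with probability at least $1-\epsilon$, it receives reward $1$ at every step from $t+2R^mu$ to $e$. Since $2R^mu\le c\epsilon n\le ct$, we obtain $V^*_\nu(h_{<t})\ge f_c(t)-2\epsilon$.

So $g_t\ge f_c(t)-7\epsilon$ for all but $5\epsilon n$ of the times $t\le n$. By (3), the average gap at time $n$ is at least $d-12\epsilon$. With positive $\nu^\pi$-probability this happens infinitely often. Let $R\to\infty$ and $d\to\delta$. ∎

## 4 Existence of Minimax Optimal Policies

We now construct policies that match these bounds. Let $\mathcal M$ be any countable class, with prior weights $w_\mu>0$ summing to one and posterior weights $w_\mu(h)$. The Bayes mixture is the environment

$$\xi(x\mid hy):=\sum_{\mu\in\mathcal M}w_\mu(h)\,\mu(x\mid hy).$$

It satisfies $\xi^\pi=\sum_\mu w_\mu\mu^\pi$, also for randomised $\pi$. We consider only histories whose percepts have positive probability under $\xi$.

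The first policy explores blindly unless too much is at stake. Wherever it refrains from exploring, it allows for the possibility that it is missing the maximal value. Put $\theta:=1/(2-\overline q)$. For a function $U$ from histories to $[0,1]$, let

$$Q_U(h_{<t},y):=\sum_{x=(o,r)}\xi(x\mid h_{<t}y)\,\big[(1-q_t)r+q_tU(h_{<t}yx)\big].$$

Fix a solution of

$$U(h)=\begin{cases}\max_yQ_U(h,y)&\text{if }\max_yQ_U(h,y)\le\theta,\\ 1&\text{otherwise.}\end{cases} \tag{5}$$

One exists by the Knaster–Tarski theorem, since the right-hand side is monotone in $U$. Call $h$ *free* in the first case and *committed* in the second.

**Definition 9 (Threshold Policy).** For $\psi\in\mathcal Y^\infty$, the policy $\pi_\psi$ plays $\psi_t$ at a free history $h_{<t}$. At a committed history it plays the first action maximising $Q_U$.

The second policy works in blocks supplied by the following lemma, which is proved in Appendix A.

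**Lemma 10 (Blocks).** *There are integers $1=b_1<b_2<\cdots$ with $b_{j+1}\le2b_j$ and $b_{j+1}/b_j\to1$ such that*

$$\limsup_{n\to\infty}\frac1n\sum_{t\le n}\frac{\Gamma_{b(t)}}{\Gamma_t}\le\delta,\qquad\text{where } b(t):=\min\{b_j:b_j>t\}.$$

Let $I_j:=[b_j,b_{j+1})$ and $\epsilon_j:=(|I_j|/b_j)^{1/3}$, so that $\epsilon_j\le1$ and $\epsilon_j\to0$. By backward induction, choose a policy $\sigma_j$ that maximises the $\xi$-expected discounted reward over the rest of $I_j$, from every history in that block. For $t\in I_j$ and a policy $\sigma$, let $D^\sigma_\mu(h_{<t})$ be the total variation distance between the laws of $h_{<b_{j+1}}$ under $\mu$ and under $\xi$, when $\sigma$ is run from $h_{<t}$.

**Definition 11 (Block Policy).** In block $I_j$, follow $\sigma_j$ until the first time $t\in I_j$, if any, at which

$$w_\mu(h_{<t})\,D^\sigma_\mu(h_{<t})>\epsilon_j\quad\text{for some }\mu\in\mathcal M\text{ and some policy }\sigma. \tag{6}$$

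From then until the end of the block, *explore* by following such a $\sigma$, chosen as a fixed function of $h_{<t}$.

**Theorem 12.** *For every countable class $\mathcal M$ and every discount function:*

1. *For almost every $\psi$ under the uniform measure, $\pi_\psi$ is strongly $1/(2-\overline q)$-optimal in $\mathcal M$.*
2. *The block policy is weakly $\delta$-optimal in $\mathcal M$.*

Since $\mathcal M_{\rm det}\subseteq\mathcal M_{\rm sto}$, Theorems 6 and 12 combine to give the main result.

**Corollary 13.** *For every computable discount function,*

$$W(\mathcal M_{\rm sto})=\delta,\qquad \frac\delta2\le W(\mathcal M_{\rm det})\le\delta,$$

$$\frac1{2-\underline q}\le S(\mathcal M_{\rm det})\le S(\mathcal M_{\rm sto})\le\frac1{2-\overline q}.$$

*In particular, both strong gaps equal $1/(2-q)$ when $q_t\to q$.*

We make three remarks on the constructions and their origins.

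1. The sequence $\psi$ is fixed once, and values are those of the deterministic policy $\pi_\psi$. The use of a presampled action sequence comes from [LH11].
2. Giving maximal value to what has not been tested is the familiar optimism principle [BT02, SH15]. In (5) it is applied to the places where the agent itself will decline to test. Transferring convergence from a randomly exploring policy to other policies, as in Step 2 below, is also done in [KL26].
3. The block policy is a variant of BayesExp [Lat13], which explores when the expected information gain [OLH13] is large. Fixed blocks let us bound its gap with no assumption on the horizon.

We use the merging theorem of Blackwell and Dubins [BD62]. If $P\ll P'$ are probability measures on infinite sequences over a countable alphabet, then the total variation distance between their conditional laws given the first $t$ symbols tends to zero $P$-almost surely. This applies to $\mu^\pi\ll\xi^\pi$.

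*Proof of Theorem 12, Part 1.* The claim is trivial if $\overline q=1$, so assume $\overline q<1$.

**Step 1: the policy comes within $\theta$ of $U$.** Fix any $\psi$ and put

$$\eta_t:=\max\Big\{\theta,\ \sup_{h_{<t}}\big[U(h_{<t})-V^{\pi_\psi}_\xi(h_{<t})\big]\Big\}\le1 .$$

At a free history $U\le\theta$. At a committed history $h_{<t}$ with chosen action $y$, we have $U(h_{<t})=1<1-\theta+Q_U(h_{<t},y)$. The Bellman equation for $\pi_\psi$ gives $Q_U(h_{<t},y)-V^{\pi_\psi}_\xi(h_{<t})\le q_t\eta_{t+1}$. Hence

$$\eta_t\le\max\{\theta,\ 1-\theta+q_t\eta_{t+1}\}.$$

So $\eta:=\limsup_t\eta_t$ satisfies $\eta\le\max\{\theta,1-\theta+\overline q\eta\}$. As $(1-\theta)/(1-\overline q)=\theta$, it follows that $\eta\le\theta$. By merging, $V^{\pi_\psi}_\xi-V^{\pi_\psi}_\mu\to0$ almost surely in each $\mu\in\mathcal M$. Therefore

$$\limsup_t\big[U(h_{<t})-V^{\pi_\psi}_\mu(h_{<t})\big]\le\theta\qquad\mu^{\pi_\psi}\text{-almost surely.} \tag{7}$$

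**Step 2: $U$ bounds the optimal value in the limit.** Let $\bar\pi$ be the randomised policy that acts uniformly at free histories and like $\pi_\psi$ at committed ones. Fix $\mu\in\mathcal M$. Let $D_t$ be the total variation distance between $\mu^{\bar\pi}(\cdot\mid h_{<t})$ and $\xi^{\bar\pi}(\cdot\mid h_{<t})$.

Fix $k\ge1$ and run any policy $\sigma$ from $h_{<t}$. All expectations in this step are conditional on $h_{<t}$. Let $\tau$ be the first time in $[t,t+k]$ at which $h_{<\tau}$ is committed, or $t+k$ if there is none. Put

$$L:=\frac1{\Gamma_t}\Big(\sum_{s=t}^{\tau-1}\gamma_sr_s+\Gamma_\tau U(h_{<\tau})\Big)\in[0,1].$$

Since $U\ge\max_yQ_U$ everywhere, optional stopping gives $\mathbf E^\sigma_\xi L\le U(h_{<t})$. Since $U=1$ at committed histories, $V^\sigma_\mu(h_{<t})\le\mathbf E^\sigma_\mu L+\Gamma_{t+k}/\Gamma_t$.

All histories from time $t$ to time $\tau-1$ are free. So for $\rho\in\{\mu,\xi\}$,

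$$\mathbf E^\sigma_\rho L=\mathbf E^{\bar\pi}_\rho\Big[|\mathcal Y|^{\tau-t}\,L\ \mathbf 1\{y_s=\sigma(h_{<s})\text{ for }t\le s<\tau\}\Big].$$

The variable in brackets lies in $[0,|\mathcal Y|^k]$, so the two expectations differ by at most $|\mathcal Y|^kD_t$. Taking the supremum over $\sigma$ gives

$$V^*_\mu(h_{<t})\le U(h_{<t})+|\mathcal Y|^kD_t+\Gamma_{t+k}/\Gamma_t .$$

By merging, $D_t\to0$ almost surely. The last term has upper limit at most $\overline q^{\,k}$. Letting $t\to\infty$ and then $k\to\infty$ yields

$$\limsup_t\big[V^*_\mu(h_{<t})-U(h_{<t})\big]\le0\qquad\mu^{\bar\pi}\text{-almost surely.} \tag{8}$$

**Step 3: fixing $\psi$.** The event in (8) does not depend on $\psi$, and $\mu^{\bar\pi}=\int\mu^{\pi_\psi}\,d\psi$. Since $\mathcal M$ is countable, almost every $\psi$ is such that (8) holds $\mu^{\pi_\psi}$-almost surely for all $\mu\in\mathcal M$. Adding (7) and (8) finishes the proof. ∎

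*Proof of Theorem 12, Part 2.* Let $\pi$ be the block policy and $E_j$ the event that it explores in $I_j$. Let $\tau_j$ be the time at which that exploration begins, with $\tau_j:=b_{j+1}$ if there is none.

**Step 1: exploration is rare.** Under $\xi^\pi$ the posterior vector $w(h_{<t})$ is a martingale in the unit ball of $\ell^2$. On $E_j$, with $(\mu,\sigma)$ the chosen witness of (6), Bayes' rule gives

$$\mathbf E^\pi_\xi\Big[\big|w_\mu(h_{<b_{j+1}})-w_\mu(h_{<\tau_j})\big|\ \Big|\ h_{<\tau_j}\Big]=2w_\mu(h_{<\tau_j})D^\sigma_\mu(h_{<\tau_j})>2\epsilon_j .$$

By Jensen's inequality and the orthogonality of martingale increments,

$$\sum_j4\epsilon_j^2\,\xi^\pi(E_j)\le\sum_j\mathbf E^\pi_\xi\big\|w(h_{<b_{j+1}})-w(h_{<\tau_j})\big\|_2^2\le1 .$$

Let $F_j$ be the event that $\xi^\pi(E_j\mid h_{<t})\ge\epsilon_j$ for some $t\in I_j$. Then $E_j\subseteq F_j$, and Doob's maximal inequality gives $\xi^\pi(F_j)\le\xi^\pi(E_j)/\epsilon_j$. Hence $\sum_j\epsilon_j^3\mathbf 1_{F_j}<\infty$ almost surely under $\xi^\pi$, and so under each $\mu^\pi$. Since $\sum_{t\in I_j}1/t\le\epsilon_j^3$, Kronecker's lemma shows that the union of the blocks on which $F_j$ occurs has density zero.

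**Step 2: the gap in the other blocks.** Fix $\mu\in\mathcal M$ and $t\in I_j$, and suppose $F_j$ does not occur. Write $\bar V$ for a value at $h_{<t}$ with all rewards after $I_j$ replaced by zero.

Condition (6) fails at time $t$, so $|\bar V^\sigma_\mu-\bar V^\sigma_\xi|\le\epsilon_j/w_\mu(h_{<t})$ for every policy $\sigma$. Also, $\pi$ follows $\sigma_j$ for the rest of the block unless $E_j$ occurs. This gives $\bar V^\pi_\xi\ge\sup_\sigma\bar V^\sigma_\xi-\epsilon_j$. Finally, $V^\pi_\mu\ge\bar V^\pi_\mu$ and $V^*_\mu\le\sup_\sigma\bar V^\sigma_\mu+\Gamma_{b(t)}/\Gamma_t$. Together these imply

$$g_t\le\frac{\Gamma_{b(t)}}{\Gamma_t}+\epsilon_j+\frac{2\epsilon_j}{w_\mu(h_{<t})}.$$

Under $\mu^\pi$ the process $1/w_\mu(h_{<t})$ is a nonnegative supermartingale, so it is almost surely bounded. The last two terms therefore tend to zero. Averaging over $t$ and applying Step 1 and Lemma 10 completes the proof. ∎

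Neither bound on $W(\mathcal M_{\rm det})$ in Corollary 13 can be improved by a constant factor.

**Proposition 14.** *There are computable discount functions with $\delta=1$ for which $W(\mathcal M_{\rm det})=1$, and others for which $W(\mathcal M_{\rm det})=\frac12$.*

*Proof.* First let $\Gamma_t=1/\ln(t+1)$, so that $q_t\to1$. By Part 1 of Theorem 6, for each policy and $\epsilon>0$ some deterministic computable environment has $g_s\ge1-\epsilon$ infinitely often. Since $\frac1s\sum_{t\le s}\Gamma_s/\Gamma_t\to1$, inequality (1) gives $W(\mathcal M_{\rm det})=1$. Hence $\delta=1$ as well.

Next let $\gamma_{2^k}=1/k!$ for $k\ge0$, and $\gamma_t=0$ otherwise. Then $f_c(t)=1$ whenever $2^{k-1}<t\le2^k/(1+c)$, so $\delta=1$. It suffices to give a strongly $\frac12$-optimal policy.

Enumerate $\mathcal M_{\rm det}$ as $\mu_1,\mu_2,\dots$. At the start of the round $(2^{k-1},2^k]$, let $\rho$ be the first environment consistent with the history.

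- If some action sequence earns at least $\frac12$ at time $2^k$ in $\rho$, play it.
- Otherwise find the first consistent environment that disagrees with $\rho$ along some action sequence for this round, and play that sequence. If there is none, play arbitrarily.

Let $\mu_i$ be the true environment. Eventually no further member of $\{\mu_1,\dots,\mu_i\}$ is refuted. From then on, a round of the first kind does earn at least $\frac12$ at time $2^k$. In a round of the second kind, $\mu_i$ agrees with $\rho$ along every action sequence, since otherwise one of $\mu_1,\dots,\mu_i$ would be refuted. So no sequence earns $\frac12$ at time $2^k$. In both cases $g_t\le\frac12+\Gamma_{2^k+1}/\Gamma_{2^k}$ throughout the round, and the last term tends to zero. ∎

Our last result shows that computability of the discount function cannot be dropped from Parts 1 and 2 of Theorem 6. Applied to $\mathcal M_{\rm det}$, it proves the conjecture from [LH11].

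**Theorem 15.** *For every countable class $\{\mu_1,\mu_2,\dots\}$ of deterministic environments, there is a discount function with $\delta=1$ for which some policy is strongly asymptotically optimal.*

*Proof.* For an action word $z$ and a time $s>|z|$, let $M_i(z,s)$ be the largest reward obtainable at time $s$ in $\mu_i$ by extending $z$. There are countably many pairs $(i,z)$. A diagonal argument therefore gives an infinite set $T\subseteq\mathbb N$ along which every $M_i(z,s)$ converges to a limit $M_i(z)$. Extending $z$ cannot increase $M_i(z)$.

We define times $0=s_0<m_1<s_1<m_2<\cdots$ together with the policy. Round $k$ is the interval $(s_{k-1},s_k]$, and it begins with experiments. While two consistent environments among $\mu_1,\dots,\mu_k$ disagree along some finite continuation, play a shortest such continuation.

Each experiment refutes at least one of these environments, so there are at most $k$ experiments. Only finitely many histories of any given length are consistent with one of $\mu_1,\dots,\mu_k$. Hence there is a time $m_k>s_{k-1}$ by which the experiments have ended, whatever the history.

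Choose $s_k\in T$ with $s_k>km_k$ such that

$$|M_i(z,s_k)-M_i(z)|\le1/k\qquad\text{for all }i\le k\text{ and }|z|\le m_k .$$

After the experiments the policy plays arbitrarily through time $m_k$. It then maximises the reward at time $s_k$ in the first consistent environment among $\mu_1,\dots,\mu_k$, if there is one.

Put $\gamma_{s_k}:=1/k!$, and $\gamma_t:=0$ at all other times. Then $f_c(t)=1$ for $s_{k-1}<t\le s_k/(1+c)$, so $\delta=1$.

Let $\mu_i$ be the true environment, let $k\ge i$, and let $y_{1:t}$ denote the first $t$ actions taken. After the experiments, all consistent environments among the first $k$ agree with $\mu_i$ on every continuation. So the policy receives $M_i(y_{1:m_k},s_k)$ at time $s_k$. From any point in the round, at most $M_i(y_{1:s_{k-1}},s_k)$ was obtainable at that time. Throughout the round, therefore,

$$g_t\le M_i(y_{1:s_{k-1}})-M_i(y_{1:m_k})+\frac2k+\frac{\Gamma_{s_k+1}}{\Gamma_{s_k}} .$$

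The sequence $M_i(y_{1:t})$ is bounded and monotone, so the right-hand side tends to zero. ∎

## 5 Discussion

**Summary.** For some common discount functions, with computable parameters, Corollary 13 gives the following values.

| $\gamma_t$ | $S$, in either class | $W(\mathcal M_{\rm sto})$ | $W(\mathcal M_{\rm det})$ |
|---|---|---|---|
| $\gamma^t$ | $1/(2-\gamma)$ | $0$ | $0$ |
| $e^{-\sqrt t}$ | $1$ | $0$ | $0$ |
| $t^{-\beta}$ with $\beta>1$, or $1/(t(t+1))$ | $1$ | $1$ | between $\frac12$ and $1$ |

**Consequences.** The earlier lower bounds were compatible with deterministic agents being fairly close to optimal. In fact, for $\gamma=0.99$, every deterministic agent has a gap above $0.99$ infinitely often in some deterministic computable environment. One might also expect a steep power law to behave almost like geometric discounting. Yet for every exponent, no deterministic agent has any nontrivial almost-sure guarantee on its average gap in $\mathcal M_{\rm sto}$.

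**Assumptions and limitations.** The policies of Section 4 are incomputable in general. This is unavoidable, since every computable deterministic policy has gap $1$ in some computable environment [LH11, proof of Theorem 8, Part 2]. Part 3 of Theorem 6 concerns almost-sure guarantees. It uses rare events that recur infinitely often, so it gives no comparable bound on the expected gap.

**Open questions.**

1. Find $W(\mathcal M_{\rm det})$ for power-law discounting. By Proposition 14, this quantity is not in general a function of $\delta$ alone.
2. Find the strong minimax gaps when $\Gamma_{t+1}/\Gamma_t$ does not converge.
3. Find the corresponding constants when the reward set is a fixed finite set.

## References

[BD62] D. Blackwell and L. Dubins. Merging of opinions with increasing information. *Annals of Mathematical Statistics*, 33:882–886, 1962.

[BT02] R. Brafman and M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research*, 3:213–231, 2002.

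[CCH19] M. K. Cohen, E. Catt and M. Hutter. A strongly asymptotically optimal agent in general environments. In *IJCAI*, pages 2179–2186, 2019.

[KL26] Y. Kim and J. Lee. A model-free universal AI. arXiv:2602.23242, 2026.

[Lat13] T. Lattimore. *Theory of General Reinforcement Learning*. PhD thesis, Australian National University, 2013.

[LH11] T. Lattimore and M. Hutter. Asymptotically optimal agents. In *Algorithmic Learning Theory*, pages 368–382, 2011. arXiv:1107.5537.

[LH15] J. Leike and M. Hutter. On the computability of Solomonoff induction and knowledge-seeking. In *Algorithmic Learning Theory*, 2015. arXiv:1507.04124.

[LLOH16] J. Leike, T. Lattimore, L. Orseau and M. Hutter. Thompson sampling is asymptotically optimal in general environments. In *UAI*, 2016.

[OLH13] L. Orseau, T. Lattimore and M. Hutter. Universal knowledge-seeking agents for stochastic environments. In *Algorithmic Learning Theory*, pages 158–172, 2013.

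[Ors10] L. Orseau. Optimality issues of universal greedy agents with static priors. In *Algorithmic Learning Theory*, pages 345–359, 2010.

[SH15] P. Sunehag and M. Hutter. Rationality, optimism and guarantees in general reinforcement learning. *Journal of Machine Learning Research*, 16:1345–1390, 2015.

## A Technical Proofs

*Proof of Lemma 5.* We have $H_t(p)\ge ct$ if and only if $f_c(t)\ge1-p$. For $a\in(0,1)$ put $\delta_a:=\sup_c\overline d\{t:f_c(t)\ge a\}$. Since $a\delta_a\le\delta\le\delta_a+a$, the first claim follows once $\delta_a$ is shown to be independent of $a$.

Let $a<a'$. Clearly $\delta_{a'}\le\delta_a$. For the converse, fix $c,c'>0$ and an integer $m$ with $(a')^m<a$, and let

$$Z:=\{t:f_c(t)\ge a,\ f_{c'}(t)<a'\}.$$

Let $t_1:=\min Z$, and let $t_{i+1}$ be the least element of $Z$ that is at least $t_i+\lceil c't_i\rceil$, for as long as these exist. Then $\Gamma_{t_{i+1}}<a'\Gamma_{t_i}$, so $\Gamma_{t_{i+m}}<a\Gamma_{t_i}$. As $f_c(t_i)\ge a$, this forces $t_{i+m}>(1+c)t_i$. Hence

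$$|Z\cap[1,n]|\le\sum_{t_i\le n}(c't_i+1)\le c'm\,\frac{1+c}{c}\,n+O(\log n).$$

Thus $\overline d\{t:f_c(t)\ge a\}\le\delta_{a'}+c'm(1+c)/c$. Letting $c'\to0$ gives $\delta_a\le\delta_{a'}$.

If $H_t(p)=o(t)$, each set $\{t:H_t(p)\ge ct\}$ is finite, so $\delta=0$. Otherwise $H_t(p)\ge ct$ for some $c\in(0,1]$ and infinitely many $t$. For large such $t$ and all $s\in[t,t+ct/3]$ we have $s+\lceil cs/3\rceil\le t+ct$. So $f_{c/3}(s)\ge f_c(t)\ge1-p$. These $s$ have positive upper density, and hence $\delta>0$. ∎

*Proof of Lemma 8.* Put $A_i:=a_1+\dots+a_i$ and $m_i:=B_i-B_{i+1}$. For $x\in[0,B_1]$, set $G_1:=x$ and $\kappa_0:=0$. Writing $G^+:=\max\{G,0\}$, define recursively

$$\ell_i:=\min\Big\{m_i,\ \frac{\kappa_{i-1}+a_iG_i^+}{A_i}\Big\},\qquad \kappa_i:=\kappa_{i-1}+a_iG_i^+-A_i\ell_i,\qquad G_{i+1}:=G_i-m_i+\ell_i .$$

Then $\kappa_i\ge0$ and $0\le\ell_i\le m_i$. The number $G_{N+1}=x-B_1+\sum_i\ell_i$ is continuous in $x$. It is at most $0$ for $x=0$ and at least $0$ for $x=B_1$. Choose $x$ with $G_{N+1}=0$. Then

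$$G_i=B_i-\sum_{j\ge i}\ell_j\ge0. \tag{9}$$

Cut $\{1,\dots,N\}$ into *pieces* by cutting after each $i$ with $\kappa_i=0$. If $\kappa_i>0$, then $\ell_i=m_i$ and $G_{i+1}=G_i$. So $G$ is constant on each piece.

We claim that $\kappa_N=0$. Otherwise $G$ equals $G_{N+1}=0$ on the last piece. Then $\kappa$, which is zero just before that piece, cannot increase on it, a contradiction.

From $\kappa_N=0$ and (9),

$$\sum_ia_iG_i=\sum_iA_i\ell_i=\sum_ia_i(B_i-G_i).$$

Hence $\sum_iA_i\ell_i=\frac12\sum_ia_iB_i$.

Now fix $C$. Let $C'\supseteq C$ consist of those $i$ whose piece contains some $k\in C$ with $k\ge i$. Then $C'$ meets each piece in an initial segment. The sum of $a_iG_i-A_i\ell_i$ over a nonempty initial segment is a value of $\kappa$, so

$$\sum_{i\in C'}a_iG_i\ge\sum_{i\in C'}A_i\ell_i. \tag{10}$$

Let $i\in C'$, with witness $k$. Then $G_k=G_i$, and all of $i,\dots,k$ lie in $C'$. By (9),

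$$\Delta_i(C)\ge G_k+\sum_{j\ge k,\ j\notin C}\ell_j\ge G_i+\sum_{j\ge i,\ j\notin C'}\ell_j .$$

For $i\notin C'$ we still have $\Delta_i(C)\ge\sum_{j\ge i,\,j\notin C'}\ell_j$. Multiplying by $a_i$, summing, and applying (10) gives

$$\sum_ia_i\Delta_i(C)\ge\sum_{i\in C'}a_iG_i+\sum_{j\notin C'}A_j\ell_j\ge\sum_jA_j\ell_j=\frac12\sum_ia_iB_i .\qquad∎$$

*Proof of Lemma 10.* Choose $1=n_1<n_2<\cdots$ such that $\frac1n\sum_{t\le n}f_{1/k^2}(t)\le\delta+1/k$ for all $n\ge n_k$. Let $k(t):=\max\{k:n_k\le t\}$. Define

$$b_1:=1,\qquad k_j:=k(b_j),\qquad b_{j+1}:=b_j+\lceil b_j/k_j\rceil .$$

Since $1\le k_j\to\infty$, both growth conditions hold.

Call $t\in I_j$ *late* if $t+\lceil t/k_j^2\rceil>b_{j+1}$. As $t<2b_j$, block $I_j$ contains at most $2b_j/k_j^2\le2|I_j|/k_j$ late times. The blocks meeting $[1,n]$ have total length at most $2n$, so the late times have density zero.

If $t\in I_j$ is not late and $t\le n$, then $\Gamma_{b(t)}/\Gamma_t\le f_{1/k_j^2}(t)\le f_{1/k(n)^2}(t)$. The average in the lemma is therefore at most $\delta+1/k(n)+o(1)$. ∎

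## B Table of Notation

| Symbol | Description |
|---|---|
| $\mathcal Y,\mathcal O,\mathcal R$ | Actions, observations and rewards |
| $h_{<t}$ | History before time $t$ |
| $\mu,\nu,\rho$ | Environments |
| $\xi,\ w_\mu(h)$ | Bayes mixture and posterior weight |
| $\mathcal M_{\rm sto},\mathcal M_{\rm det}$ | All computable environments, and the deterministic ones |
| $\pi,\sigma$ | Deterministic policies |
| $\Gamma_t,\ q_t$ | Discount tail sum, and the ratio $\Gamma_{t+1}/\Gamma_t$ |
| $H_t(p)$ | Effective horizon |
| $f_c(t)$ | Fraction of $\Gamma_t$ remaining after $\lceil ct\rceil$ more steps |
| $\delta$ | Far-sighted density |
| $g_t$ | Optimal value minus the policy's value at time $t$ |
| $S,\ W$ | Strong and weak minimax gaps |
| $\mathcal T$ | Moves made infinitely often |
| $U$ | Optimistic value used by the threshold policy |
| $I_j$ | Blocks used by the block policy |
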